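# Distributed solution of the semidefinite relaxation of optimal power flow by noisy saddle-point dynamics

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This paper studies the optimal power flow (OPF) problem on an AC network of arbitrary topology, with smooth convex costs, compact convex operating limits at each bus, and no linearization. We take the saddle-point dynamics of a regularized nonconvex Lagrangian, add white noise to the voltages, and slow down the other variables. We prove that the resulting dynamics solves the semidefinite relaxation of the problem, although no bus stores a matrix or looks beyond its neighbors. With one fixed schedule of gains, for every feasible instance and every initial condition, the set points converge almost surely to the optimal set of the relaxation. When the relaxation is exact, they therefore converge to the set of global optimizers of the OPF problem. With small constant gains and messages of suitably bounded age, the buses find an approximate solution of the relaxation with high probability. The number of messages is polynomial in the network size, the magnitude of the data, and the inverse accuracy. We also show that no deterministic anonymous algorithm has the same global convergence property.**

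## I. Introduction

A grid with many small and intermittent resources calls for a dispatch algorithm with three properties. It should use the true power flow equations. It should reach a global optimum from any initial state. And each bus should be able to run it knowing only its own lines, so that nothing has to be redesigned when the network changes. Cherukuri, Domínguez-García, and Cortés [1] observe that each available approach gives up one of these. Semidefinite methods must first cut the network into pieces, saddle-point dynamics in the voltages are only known to converge locally, and linearization, which they adopt, changes the problem.

The OPF problem is NP-hard [2], so the natural target is its semidefinite programming (SDP) relaxation [3], which often has the same solutions [4], [5]. We show that the three properties can be had together whenever this relaxation is exact. The main finding is that one noisy voltage vector can replace the matrix variable of the SDP.

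*Literature review:* Distributed solvers for the relaxation rely on a partition into areas or on a chordal decomposition [6], [7], [8]. In a meshed network, the blocks of such a decomposition depend on the global topology and contain buses that are not adjacent. For radial networks, communication along the lines suffices [9]. For the nonconvex problem itself, Ma and Elia [10] prove local convergence of the saddle-point dynamics with quadratic costs. Later methods with global convergence guarantees, such as [11], reach stationary points.

Our state can be viewed as a Burer–Monteiro factorization with one column. With $m$ constraints, such factorizations need on the order of $\sqrt m$ columns to exclude spurious critical points, even if the SDP has a solution of rank one [12]. The solvers in [13], [14], [15], [16] use little memory, and [16] already represents the matrix variable by a Gaussian sample. Each of their iterations calls an eigenvector or matrix exponential routine. Running them on a network would take synchronized inner loops and network-wide sums, and our dynamics has neither.

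Adding noise to a descent method is an old idea. Annealed diffusions find global minima under logarithmically slow cooling [17]. Kalinin and Berloff [18] use noisy complex amplitudes with slowly adapted gains as a heuristic for spin problems. The scheme closest to ours is the primal-dual Langevin method of Chamon, Karimi, and Korba [19] for constrained sampling. Its analysis assumes convexity of the potential or a log-Sobolev inequality. Both fail here, since for many values of the multipliers the Lagrangian is unbounded below and has no Gibbs measure. We use vanishing Tikhonov regularization as in [20], and the general device of perturbed Lyapunov functions [21].

*Statement of contributions:* We consider feasible AC OPF problems with smooth convex costs and compact convex local constraints. No constraint qualification is assumed. Our main result, Theorem 4.1, is that a noisy saddle-point dynamics converges almost surely, from every initial condition, to the optimal set of the SDP relaxation. Its gains do not depend on the instance. Theorem 4.5 shows that, with small constant gains, the initial condition is forgotten exponentially fast, up to an explicit error. Theorem 4.6 allows asynchronous, delayed, and lost messages, provided the information in use is recent enough, and gives a polynomial bound on communication. Proposition 5.1 shows that an anonymous algorithm needs randomness to converge from every initial condition. The key step is Lemma A.2, a logarithmic estimate showing that complex noise exposes the most negative eigenvalue of any slowly varying Hermitian matrix.

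Two limitations should be kept in mind. If the relaxation is not exact, the limit need not be an AC power flow. Also, our polynomial bounds have high degree, and we make no claim of numerical efficiency.

## II. Preliminaries

We collect here the notation and the facts on stochastic processes used later.

*1) Notation:* We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The conjugate transpose of $x$ is $x^*$, and $(u;\lambda)$ stacks two vectors. For a Hermitian matrix $X$, the least eigenvalue is $\operatorname{eig}_{\min}(X)$, and $X\succeq0$ means that it is nonnegative. For a closed convex set $U$ and $u\in U$, let $\Pi_U(u,w)$ be the projection of $w$ onto the tangent cone of $U$ at $u$. It satisfies

$$(u-u')^\top\Pi_U(u,w)\le (u-u')^\top w\quad\text{for all }u'\in U. \tag{1}$$

*2) Stochastic processes:* A standard complex Brownian motion in $\mathbb C^n$ is $B=(B'+\mathrm iB'')/\sqrt2$, with $B',B''$ independent standard Brownian motions in $\mathbb R^n$. For a real Itô process $Y$, we denote its drift by $\mathcal DY$, so that $Y-\int\mathcal DY\,dt$ is a local martingale. Let $Y\ge0$ have an integrable initial value. If $\mathcal DY\le0$, then $Y$ is a supermartingale and has a finite limit almost surely. If $\mathcal DY\le-kY+b$ up to a stopping time $\vartheta\le\infty$, with constants $k,b>0$, then

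$$\mathbb E\,Y(t\wedge\vartheta)\le \mathbb E\,Y(0)+bt,\qquad \mathbb E\big[Y(t)\mathbf 1_{\vartheta>t}\big]\le e^{-kt}\,\mathbb E\,Y(0)+\frac bk . \tag{2}$$

These facts follow by localization and Fatou's lemma, see [22].

## III. Problem statement

Consider a network with buses $1,\dots,n$, and let $\mathcal N_i$ be the set of buses joined to $i$ by a line. Given the voltage phasors $v\in\mathbb C^n$, the complex power entering line $\{i,j\}$ at bus $i$ is

$$S_{ij}=\overline{y'_{ij}}\,|v_i|^2-\overline{y_{ij}}\,v_i\overline{v_j}.$$

For a plain line, $y'_{ij}$ and $y_{ij}$ both equal the series admittance. We allow arbitrary complex values with $y_{ij}\ne0$, which covers line charging and transformers. The *set point* of bus $i$ is the real vector

$$u_i=\big(|v_i|^2;\ (\operatorname{Re}S_{ij};\operatorname{Im}S_{ij})_{j\in\mathcal N_i}\big).$$

It determines the voltage magnitude at $i$ and the angle differences across the incident lines. The generation at $i$ is the sum of the load, the shunt consumption, and the outgoing flows, so it is affine in $u_i$.

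The limits at bus $i$ are written $u_i\in U_i$, with $U_i$ compact and convex. They may include bounds on the voltage magnitude, on active and reactive generation, and on line flows. At a load bus, generation is fixed to zero. The cost $c_i(u_i)$ is convex with Lipschitz gradient on $U_i$. Put $u=(u_1;\dots;u_n)\in\mathbb R^m$, $U=\prod_iU_i$, and $c(u)=\sum_ic_i(u_i)$.

Each of the $m$ entries of $u$ is a Hermitian form $v^*A_kv$. Define

$$\mathcal A(X)=\big(\operatorname{tr}(A_kX)\big)_{k=1}^m,\qquad H(\lambda)=\sum_{k=1}^m\lambda_kA_k ,$$

so that $\lambda^\top\mathcal A(X)=\operatorname{tr}(H(\lambda)X)$. The OPF problem is

$$\text{minimize } c(u)\quad\text{subject to}\quad u\in U,\quad u=\mathcal A(vv^*),\quad v\in\mathbb C^n, \tag{3}$$

and its SDP relaxation is

$$\text{minimize } c(u)\quad\text{subject to}\quad u\in U,\quad u=\mathcal A(X),\quad X\succeq0. \tag{4}$$

We assume throughout that (3) is feasible. Both feasible sets are compact. Let $c_{\rm opf},c_{\rm sdp}$ be the optimal values and $U_{\rm opf},U_{\rm sdp}$ the sets of optimal $u$. The problem has *zero duality gap* if $c_{\rm sdp}=c_{\rm opf}$. The relaxation is *exact* if $U_{\rm sdp}=U_{\rm opf}$, which holds when every optimal $X$ has rank one.

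We call $(u;\lambda)\in U\times\mathbb R^m$ a *primal-dual solution* of (4) if, for some $X\succeq0$, the following conditions hold with $\nu=0$:

$$\begin{gathered}
(u'-u)^\top(\nabla c(u)+\nu u-\lambda)\ge0\quad\text{for all }u'\in U,\\
\mathcal A(X)=u+\nu\lambda,\qquad H(\lambda)\succeq0,\qquad \operatorname{tr}(H(\lambda)X)=0 .
\end{gathered} \tag{5}$$

We do not assume that one exists.

*Remark 3.1: (Local information):* Bus $i$ knows $U_i$, $c_i$, the parameters of its own lines, and the current values of the gains, which are common to all buses. It communicates only with $\mathcal N_i$. It has no identifier and no further knowledge of the graph. •

## IV. Distributed algorithmic solution

For $\nu>0$, consider the regularized Lagrangian of the nonconvex problem (3),

$$L_\nu(x,u,\lambda)=c(u)+\lambda^\top\big(\mathcal A(xx^*)-u\big)+\frac\nu2\|u\|^2-\frac\nu2\|\lambda\|^2 .$$

We descend in $(x,u)$, ascend in $\lambda$, and add noise to $x$. This gives the *noisy saddle-point dynamics*

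$$\begin{aligned}
dx&=-H(\lambda)x\,dt+\sigma\,\Sigma\,dB,\\
\dot u&=\varepsilon\,\Pi_U\big(u,\,-\nabla c(u)+\lambda-\nu u\big),\\
\dot\lambda&=\varepsilon\,\big(\mathcal A(xx^*)-u-\nu\lambda\big).
\end{aligned} \tag{6}$$

Here $B$ is a standard complex Brownian motion and $\sigma,\varepsilon,\nu$ are positive gains. The basic case is $\Sigma=I$, in which each bus draws its own noise. More generally, $\Sigma(t)\in\mathbb C^{n\times n}$ may be any bounded progressively measurable process with $\Sigma\Sigma^*\succeq I$. The noise may thus be correlated, time-varying, and of unknown covariance.

The output of the algorithm is $u$. The vector $x$ is internal, and we do not claim that it converges. The theorems of this section are proved in the Appendix.

### A. Global convergence with decreasing gains

**Theorem 4.1:** *(Almost sure convergence to $U_{\rm sdp}$):* Assume (3) is feasible. Take any $\sigma_0,\nu_0,\varepsilon_0>0$ and set

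$$\sigma(t)=\sigma_0(1+t)^{-1/8},\qquad \nu(t)=\nu_0(1+t)^{-1/16},\qquad \varepsilon(t)=\varepsilon_0(1+t)^{-5/6}.$$

From every initial condition in $\mathbb C^n\times U\times\mathbb R^m$, the solution of (6) exists for all time and satisfies

$$\operatorname{dist}\big(u(t),U_{\rm sdp}\big)\to0\quad\text{almost surely}.$$

If (4) has a primal-dual solution, then $(u(t);\lambda(t))$ converges almost surely to the one of least norm.

**Corollary 4.2:** *(Global optimality for the OPF problem):* In the setting of Theorem 4.1, the following hold almost surely.

(i) If the relaxation is exact, then $\operatorname{dist}(u(t),U_{\rm opf})\to0$.

(ii) If the duality gap is zero, then $c(u(t))\to c_{\rm opf}$. If, in addition, $c$ is a strictly convex function of the vector of active power generations, then this vector converges to the unique globally optimal dispatch.

*Proof:* Only the last claim needs an argument. The set $U_{\rm sdp}$ is convex and $c$ is constant on it. By strict convexity, all its points have the same active generations. When the gap is zero, it contains the nonempty set $U_{\rm opf}$. ∎

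*Remark 4.3: (Implementation by the buses):* Bus $i$ stores $x_i$, $u_i$, and the multipliers of the entries of $u_i$. Let $\lambda_i^0$ be the multiplier of $|v_i|^2$. Let $\Lambda_{ij}$ be the complex number whose real and imaginary parts are the multipliers of $\operatorname{Re}S_{ij}$ and $\operatorname{Im}S_{ij}$. Then

$$[H(\lambda)x]_i=\Big(\lambda_i^0+\sum_{j\in\mathcal N_i}\operatorname{Re}(\Lambda_{ij}y'_{ij})\Big)x_i-\frac12\sum_{j\in\mathcal N_i}\big(\Lambda_{ij}y_{ij}+\overline{\Lambda_{ji}y_{ji}}\big)x_j .$$

The projection splits over the buses, and the entries of $\mathcal A(xx^*)$ owned by $i$ involve only $x_i$ and its neighbors. Hence bus $i$ keeps $4+4|\mathcal N_i|$ real states. From each neighbor $j$ it needs the two complex numbers $x_j$ and $\Lambda_{ji}y_{ji}$. •

*Remark 4.4: (Role of the noise):* The following interpretation is not used in the proofs. Freeze $\lambda$ and take $\Sigma=I$. If $H(\lambda)\succ0$, the stationary covariance $X$ of $x$ satisfies $H(\lambda)X=(\sigma^2/2)I$, which is the central path equation of interior-point methods. If $H(\lambda)$ has a negative eigenvalue, then $x$ grows along the corresponding eigenvector and pushes $\lambda$ back. The noise thus enforces the network-wide constraint $H(\lambda)\succeq0$, which no single bus can check. •

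### B. Constant gains

Fix constants $a,R\ge1$ and $\tau$ such that, for all $\lambda$, all $u\in U$, and all $t$,

$$\|H(\lambda)\|\le a\|\lambda\|,\qquad \|u\|,\|\nabla c(u)\|\le R,\qquad \tau\ge\max\{4R\sqrt n,\ \operatorname{tr}(\Sigma\Sigma^*)\}.$$

Lemma A.1 shows that, for each $\nu\in(0,1]$, conditions (5) determine a unique point $z_\nu=(u_\nu;\lambda_\nu)$. With a corresponding matrix $X_\nu\succeq0$, this point solves (4) approximately:

$$c(u_\nu)\le c_{\rm sdp}+\tfrac12\nu R^2,\qquad \|\mathcal A(X_\nu)-u_\nu\|\le3R\sqrt\nu . \tag{7}$$

**Theorem 4.5:** *(Exponential forgetting of the initial condition):* Assume (3) is feasible, and let the gains be positive constants with

$$\sigma^2\le\nu\le1,\qquad \varepsilon\le\frac{\sigma^6\nu}{32\,\tau^3a^4}. \tag{8}$$

Put $\Delta=\|(u;\lambda)-z_\nu\|^2+\varepsilon\|x\|^2$. For every initial condition and all $t\ge0$, the solution of (6) satisfies

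$$\mathbb E\,\Delta(t)\le4e^{-\varepsilon\nu t}\Delta(0)+\frac{40\,\tau\sigma^2}{\nu}.$$

Suppose loads, lines, or generators change at some instant, and the new problem is feasible and satisfies (8). Each affected bus moves $u_i$ into its new set $U_i$ and initializes any new variables arbitrarily. The bound then applies from that instant, with no action by the other buses.

### C. Asynchronous and unreliable communication

Suppose now that bus $i$ evaluates (6) using its own current state and held copies of its neighbors' states. The copy of the state of $j$ used at time $t$ dates from a time $t_{ij}(t)\in[\max\{0,t-h\},t]$. The functions $t_{ij}$ are piecewise constant, have finitely many jumps on bounded intervals, and do not depend on the noise. They are otherwise arbitrary, so messages may be delayed, reordered, or lost. We call this a *schedule of age $h$*.

A point $u\in U$ is an *$\alpha$-solution* of (4) if $c(u)\le c_{\rm sdp}+\alpha$ and $\|u-\mathcal A(X)\|\le\alpha$ for some $X\succeq0$.

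**Theorem 4.6:** *(Polynomial communication under delays and losses):* There is a polynomial $p$ with the following property. For all $K\ge1$ and $\alpha\in(0,1)$, there are constant gains and numbers $T,h>0$, depending only on $(K,\alpha)$, with $T,1/h\le p(K/\alpha)$, such that the following holds. Let (3) be feasible, let $\Sigma=I$, and suppose

$$n,\ a,\ R,\ \|x(0)\|,\ \|\lambda(0)\|\le K .$$

Then, under every schedule of age $h$, the point $u(T)$ is an $\alpha$-solution of (4) with probability at least $1-\alpha$.

After an initial exchange, it suffices to send one message every $h/2$ time units with latency at most $h/2$. The number of messages per line is therefore polynomial in $K/\alpha$. Any prescribed bound on the age can be accommodated by rescaling time.

*Remark 4.7: (From $\alpha$-solutions to AC power flows):* Suppose (4) has a primal-dual solution $(u_0;\lambda_0)$ such that the second smallest eigenvalue $\gamma$ of $H(\lambda_0)$ is positive. This is the usual certificate of exactness. Let $u$ be an $\alpha$-solution with matrix $X$. By (5) and convexity, $\lambda_0^\top u_0=0$ and $\lambda_0^\top(u-u_0)\le c(u)-c(u_0)\le\alpha$. Hence

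$$\operatorname{tr}(H(\lambda_0)X)\le(1+\|\lambda_0\|)\alpha .$$

The eigenvalues of $X$ other than the largest then sum to at most $(1+\|\lambda_0\|)\alpha/\gamma$. Its leading rank-one part $vv^*$ satisfies

$$\|u-\mathcal A(vv^*)\|\le\alpha\big(1+a(1+\|\lambda_0\|)/\gamma\big).$$

In this case, $u$ obeys the AC equations up to an error of order $\alpha$. •

## V. An example showing that randomness is needed

Call an algorithm *deterministic and anonymous* if all buses compute their state and output by the same deterministic rule, and executions are uniquely determined by the initial states. The rule may read the time, the local data, a local labeling of the incident lines, and the present and past states of the bus and its neighbors. Memory is unrestricted. The next result applies the covering argument of Angluin [23].

**Proposition 5.1:** *(No deterministic counterpart):* There are two feasible instances of (3), both with zero duality gap, such that no deterministic anonymous algorithm achieves $c(u(t))\to c_{\rm opf}$ on both from every initial state.

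*Proof:* The first instance is a triangle. Its lines $(1,2)$, $(2,3)$, $(3,1)$ have admittances $1-3\mathrm i$, $1-5\mathrm i$, $1-2\mathrm i$. The limits are $|v_i|=1$ and $|S_{ij}|\le11$, and the latter never binds in (3) or (4). Bus $k$ has cost $k\sum_j\operatorname{Re}S_{kj}$, so that its marginal cost is $k$. In terms of the angle differences, the total cost is

$$3(1-\cos\theta_{12}-\sin\theta_{12})+5(1-\cos\theta_{23}-\sin\theta_{23})+4(1-\cos\theta_{31}+\sin\theta_{31}).$$

The three terms are minimized only at $\pi/4$, $\pi/4$, and $-\pi/4$, respectively, and their minima add up to $c_0=12(1-\sqrt2)$. These angles do not sum to a multiple of $2\pi$. Therefore $c_{\rm opf}>c_0$.

The relaxation minimizes a linear function over the $3\times3$ matrices $X\succeq0$ with unit diagonal. Suppose $X=YY^*$, where $Y$ has $r\ge2$ independent columns. Since $r^2>3$, some nonzero Hermitian $Z$ makes the diagonal of $YZY^*$ vanish, so $X$ is not an extreme point. All extreme points thus have rank one, and the gap is zero.

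The second instance is a ring of 24 buses that repeats the data of the triangle eight times. The minimizing angles now sum to $2\pi$, so $c_{\rm opf}=8c_0$. In the relaxation, each pair $(\cos\theta_{ij},\sin\theta_{ij})$ is replaced by a point of the unit disk. This does not lower the minimum of any term, so the gap is again zero.

Give each bus of the ring the labels and initial state of the corresponding bus of the triangle. The execution on the ring is then the periodic copy of the execution on the triangle, and its cost is eight times as large at all times. The two costs cannot both tend to their optimal values. ∎

By Corollary 4.2, the dynamics (6) reaches the optimal cost on both instances.

## VI. Conclusions

We have shown that noise, vanishing regularization, and a separation of time scales make the saddle-point dynamics of a feasible OPF problem converge globally to the optimal set of its SDP relaxation. When the relaxation is exact, the buses find the global optimum without linearizing the equations or decomposing the network. It remains open how far the gain condition (8) can be weakened, and whether the dynamics can be run in closed loop with the frequency dynamics of the grid.

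## References

[1] A. Cherukuri, A. D. Domínguez-García, and J. Cortés, "Distributed coordination of power generators for a linearized optimal power flow problem," in *American Control Conference*, 2017.

[2] D. Bienstock and A. Verma, "Strong NP-hardness of AC power flows feasibility," *Operations Research Letters*, vol. 47, 2019.

[3] X. Bai, H. Wei, K. Fujisawa, and Y. Wang, "Semidefinite programming for optimal power flow problems," *International Journal of Electrical Power & Energy Systems*, vol. 30, 2008.

[4] J. Lavaei and S. H. Low, "Zero duality gap in optimal power flow problem," *IEEE Transactions on Power Systems*, vol. 27, 2012.

[5] S. H. Low, "Convex relaxation of optimal power flow, Part II: Exactness," *IEEE Transactions on Control of Network Systems*, vol. 1, 2014.

[6] A. Y. S. Lam, B. Zhang, and D. Tse, "Distributed algorithms for optimal power flow problem," in *IEEE Conf. on Decision and Control*, 2012.

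[7] E. Dall'Anese, H. Zhu, and G. B. Giannakis, "Distributed optimal power flow for smart microgrids," *IEEE Transactions on Smart Grid*, vol. 4, 2013.

[8] R. Madani, A. Kalbat, and J. Lavaei, "ADMM for sparse semidefinite programming with applications to optimal power flow problem," in *IEEE Conf. on Decision and Control*, 2015.

[9] Q. Peng and S. H. Low, "Distributed optimal power flow algorithm for radial networks, I: Balanced single phase case," *IEEE Transactions on Smart Grid*, vol. 9, 2018.

[10] X. Ma and N. Elia, "Convergence analysis for the primal-dual gradient dynamics associated with optimal power flow problems," in *European Control Conference*, 2015.

[11] K. Sun and X. A. Sun, "A two-level ADMM algorithm for AC OPF with global convergence guarantees," arXiv:2008.12139.

[12] I. Waldspurger and A. Waters, "Rank optimality for the Burer–Monteiro factorization," *SIAM Journal on Optimization*, vol. 30, 2020.

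[13] A. Yurtsever, J. A. Tropp, O. Fercoq, M. Udell, and V. Cevher, "Scalable semidefinite programming," arXiv:1912.02949.

[14] L. Ding, A. Yurtsever, V. Cevher, J. A. Tropp, and M. Udell, "An optimal-storage approach to semidefinite programming using approximate complementarity," arXiv:1902.03373.

[15] Y. Carmon, J. C. Duchi, A. Sidford, and K. Tian, "A rank-1 sketch for matrix multiplicative weights," arXiv:1903.02675.

[16] N. Shinde, V. Narayanan, and J. Saunderson, "Memory-efficient structured convex optimization via extreme point sampling," arXiv:2006.10945.

[17] S. Geman and C.-R. Hwang, "Diffusions for global optimization," *SIAM Journal on Control and Optimization*, vol. 24, 1986.

[18] K. P. Kalinin and N. G. Berloff, "Global optimization of spin Hamiltonians with gain-dissipative systems," arXiv:1807.00699.

[19] L. F. O. Chamon, M. R. Karimi, and A. Korba, "Constrained sampling with primal-dual Langevin Monte Carlo," in *Advances in Neural Information Processing Systems*, 2024.

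[20] R. Cominetti, J. Peypouquet, and S. Sorin, "Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization," *Journal of Differential Equations*, vol. 245, 2008.

[21] H. J. Kushner and G. G. Yin, *Stochastic Approximation and Recursive Algorithms and Applications*. Springer, 2003.

[22] R. Khasminskii, *Stochastic Stability of Differential Equations*. Springer, 2012.

[23] D. Angluin, "Local and global properties in networks of processors," in *ACM Symposium on Theory of Computing*, 1980.

[24] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

## Appendix

We work with a general problem of the form (4). The matrices $A_k$ are Hermitian, $U$ is compact and convex, $c$ is convex with Lipschitz gradient on $U$, and (4) is feasible. The only structural assumption is that

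$$H(e)=I\quad\text{for some }e\in\mathbb R^m .$$

Let $a,R$ be as in Section IV-B, and let $\tau$ be a constant with

$$\tau\ge\max\{\|e\|^2,\ 4R\|e\|,\ \operatorname{tr}(\Sigma\Sigma^*)\}.$$

Theorems 4.1 and 4.5 hold in this generality. For the OPF problem, $e$ selects the entries $|v_i|^2$, so $\|e\|^2=n\le\operatorname{tr}(\Sigma\Sigma^*)$ and the two conditions on $\tau$ agree. Note that $\tau\ge1$, and that $\|\mathcal A(X)\|\le a\operatorname{tr}X$ for $X\succeq0$. We write $z=(u;\lambda)$ and $\kappa=\sigma^2$.

We first check that (6) is well posed for smooth positive gains with $\varepsilon$ nonincreasing. The noise is additive. After subtracting $\int\sigma\Sigma\,dB$ from $x$, each sample path solves a projected differential equation with locally Lipschitz vector field, which has a unique maximal solution [24]. Since $\lambda^\top\mathcal A(xx^*)=x^*H(\lambda)x$, we have

$$\mathcal D\Big(\tfrac12\|\lambda\|^2+\tfrac\varepsilon2\|x\|^2\Big)\le\varepsilon\Big(-\lambda^\top u-\nu\|\lambda\|^2+\frac{\kappa\tau}2\Big)\le\varepsilon\Big(\frac{R^2}{4\nu}+\frac{\kappa\tau}2\Big).$$

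Hence solutions do not explode and have finite second moments at all times [22].

The first lemma records standard properties of Tikhonov regularization in the form we need.

**Lemma A.1:** *(Regularization path):* For each $\nu\in(0,1]$, conditions (5) have a solution $(u_\nu,\lambda_\nu,X_\nu)$, and $z_\nu=(u_\nu;\lambda_\nu)$ is unique. Moreover:

(i) The bounds (7) hold, $\|z_\nu\|\le3R/\sqrt\nu$, and $\operatorname{tr}X_\nu\le\tau$.

(ii) The map $\nu\mapsto z_\nu$ is locally Lipschitz, with $\|dz_\nu/d\nu\|\le\|z_\nu\|/\nu$ almost everywhere.

(iii) As $\nu\to0$, $\operatorname{dist}(u_\nu,U_{\rm sdp})\to0$. If a primal-dual solution exists, then $z_\nu$ tends to the unique one of least norm.

*Proof:* Minimize

$$c(u)+\frac\nu2\|u\|^2+\frac1{2\nu}\|\mathcal A(X)-u\|^2$$

over $u\in U$ and $X\succeq0$. A minimizer exists because $\operatorname{tr}X=e^\top\mathcal A(X)$ makes the sublevel sets compact. With $\lambda_\nu=(\mathcal A(X_\nu)-u_\nu)/\nu$, its optimality conditions are (5). Comparison with an optimizer of (4) gives

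$$c(u_\nu)+\tfrac\nu2\|z_\nu\|^2\le c_{\rm sdp}+\tfrac\nu2R^2 .$$

The cost varies by at most $2R^2$ on $U$, so $\nu\|z_\nu\|^2\le5R^2$. This yields (7) and $\operatorname{tr}X_\nu=e^\top(u_\nu+\nu\lambda_\nu)\le4R\|e\|$, proving (i).

Let $(z_\mu,X_\mu)$ be any solution of (5) with parameter $\mu\ge0$. Adding the two variational inequalities and using the monotonicity of $\nabla c$, we get

$$(u_\nu-u_\mu)^\top(\nu u_\nu-\mu u_\mu)\le(u_\nu-u_\mu)^\top(\lambda_\nu-\lambda_\mu).$$

The second line of (5) gives $\operatorname{tr}\big(H(\lambda_\nu-\lambda_\mu)(X_\nu-X_\mu)\big)\le0$, that is,

$$(\lambda_\nu-\lambda_\mu)^\top(\nu\lambda_\nu-\mu\lambda_\mu)\le-(u_\nu-u_\mu)^\top(\lambda_\nu-\lambda_\mu).$$

Summing these two inequalities,

$$(z_\nu-z_\mu)^\top(\nu z_\nu-\mu z_\mu)\le0. \tag{A.1}$$

Hence $\nu\|z_\nu-z_\mu\|\le|\nu-\mu|\,\|z_\mu\|$, which proves uniqueness and (ii).

By (i), the pairs $(u_\nu,X_\nu)$ are bounded and their limit points as $\nu\to0$ solve (4). If $z_0$ is any primal-dual solution, then (A.1) with $\mu=0$ gives

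$$\|z_\nu-z_0\|^2\le\|z_0\|^2-\|z_\nu\|^2 .$$

So $z_\nu$ is bounded. Each of its limit points is a primal-dual solution and satisfies this inequality for every $z_0$. It is therefore the unique one of least norm. ∎

The next lemma is the central estimate. It holds at every state, including $x=0$, and it allows $H$ to depend on the past of $x$.

**Lemma A.2:** *(Noise exposes negative eigenvalues):* Let $H(t)$ be an adapted Hermitian process with locally Lipschitz paths, and let

$$dx=(-Hx+d_x)\,dt+\sigma\Sigma\,dB,$$

with $\Sigma$ as in Section IV and $d_x$ progressively measurable and locally bounded. For smooth positive functions $\eta(t),\delta(t)$, define

$$s=\max\{0,-\operatorname{eig}_{\min}(H)\},\qquad \Phi=\Big(I+\frac{H+sI}\eta\Big)^{-1},\qquad q=x^*\Phi x .$$

Then $0\le q\le\|x\|^2$ and, for almost every $t$,

$$\mathcal D\log(q+\delta)\ \ge\ 2s-\frac{\delta s^2}\kappa-\frac{2\eta\|x\|^2}\delta-\frac{2\|\dot H\|}\eta-\frac{\|d_x\|}{\sqrt\delta}-\frac{|\dot\eta|}\eta-\frac{|\dot\delta|}\delta .$$

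*Proof:* Since $H+sI\succeq0$, we have $0\prec\Phi\preceq I$. If $s>0$, then $\Phi$ has the eigenvalue $1$. Weyl's inequality gives $|\dot s|\le\|\dot H\|$, so $\Phi$ has locally Lipschitz paths.

The martingale part of $dq$ is $2\sigma\operatorname{Re}(x^*\Phi\Sigma\,dB)$. Because $B$ is a standard complex Brownian motion, its quadratic variation is $2\kappa\|\Sigma^*\Phi x\|^2dt$. Put $N=\Phi^{1/2}\Sigma\Sigma^*\Phi^{1/2}$. Itô's formula gives

$$\mathcal D\log(q+\delta)=\frac{-2x^*H\Phi x}{q+\delta}+\kappa\Big(\frac{\operatorname{tr}N}{q+\delta}-\frac{\|\Sigma^*\Phi x\|^2}{(q+\delta)^2}\Big)+\frac{x^*\dot\Phi x+\dot\delta+2\operatorname{Re}(x^*\Phi d_x)}{q+\delta}.$$

We bound the three terms in turn. Let $r=\delta/(q+\delta)\in(0,1]$.

For the first term, $(H+sI)\Phi=\eta(I-\Phi)\preceq\eta I$. It is therefore at least $2s(1-r)-2\eta\|x\|^2/\delta$.

For the second term, $\|\Sigma^*\Phi x\|^2\le q\|N\|\le q\operatorname{tr}N$, so it is at least $\kappa r^2\operatorname{tr}N/\delta\ge0$. If $s>0$, then $\operatorname{tr}N\ge\operatorname{tr}\Phi\ge1$. Completing the square in that case, we obtain for every $s\ge0$

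$$-2sr+\frac{\kappa r^2\operatorname{tr}N}\delta\ge-\frac{\delta s^2}\kappa .$$

For the third term, differentiation of $\Phi^{-1}$ gives

$$\Phi^{-1/2}\dot\Phi\,\Phi^{-1/2}=-\frac1\eta\Phi^{1/2}(\dot H+\dot sI)\Phi^{1/2}+\frac{\dot\eta}\eta(I-\Phi).$$

Hence $|x^*\dot\Phi x|\le q\,(2\|\dot H\|+|\dot\eta|)/\eta$. Finally,

$$2|x^*\Phi d_x|\le2\sqrt q\,\|d_x\|\le(q+\delta)\|d_x\|/\sqrt\delta .$$

Adding these bounds proves the claim. ∎

We now build the Lyapunov function. To cover delayed messages, we allow disturbances in (6): we add $d_x\,dt$ to $dx$ and $\varepsilon d_\lambda$ to $\dot\lambda$, with $d_x,d_\lambda$ progressively measurable and locally bounded. Apply Lemma A.2 with

$$H=H(\lambda),\qquad \delta=\frac{\kappa\nu}{2\tau a^2},\qquad \eta=\frac{\kappa\delta}{4\tau}.$$

With these choices, the bound on $\varepsilon$ in (8) reads $\varepsilon\le\kappa\eta/(4\tau a^2)$. Define

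$$\lambda^\circ=\lambda_\nu+\kappa e,\qquad z^\circ=(u_\nu;\lambda^\circ),\qquad \zeta=z-z^\circ,$$

$$W=\frac12\|\zeta\|^2+\frac\varepsilon2\Big(\|x\|^2-\tau\log\frac{q+\delta}{2\tau}\Big).$$

**Proposition A.3:** *(Lyapunov inequality):* Let the gains be smooth and positive, with $\varepsilon$ nonincreasing. On any time interval where (8) holds,

$$\tfrac12\|\zeta\|^2+\tfrac\varepsilon4\|x\|^2\le W\le\tfrac12\|\zeta\|^2+\tfrac\varepsilon2\|x\|^2+\kappa^2, \tag{A.2}$$

$$\mathcal DW\le\varepsilon\big(-\nu W+7\kappa\tau+E_d\big)+E_g . \tag{A.3}$$

Here the errors due to the disturbances and to the variation of the gains are

$$E_d=(\|\zeta\|+1)\|d_\lambda\|+\Big(\|x\|+\frac\tau{2\sqrt\delta}\Big)\|d_x\|,\qquad E_g=\|\zeta\|\,\|\dot z^\circ\|+\frac{\varepsilon\tau}2\Big(\frac{|\dot\eta|}\eta+\frac{|\dot\delta|}\delta\Big).$$

*Proof:* Since $\log y\le y-1$ and $\delta\le2\tau$, we have $\tau\log\frac{q+\delta}{2\tau}\le\frac12\|x\|^2$. This gives the lower bound in (A.2). The upper bound follows from

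$$\frac{\varepsilon\tau}2\log\frac{2\tau}\delta\le\frac{\varepsilon\tau^2}\delta\le\kappa^2 .$$

*Step 1: the slow variables.* By (1), the first line of (5), and the monotonicity of $\nabla c$,

$$\varepsilon^{-1}(u-u_\nu)^\top\dot u\le(u-u_\nu)^\top(\lambda-\lambda^\circ+\kappa e)-\nu\|u-u_\nu\|^2 .$$

Since $\mathcal A(X_\nu)=u_\nu+\nu\lambda_\nu$, we can write

$$\varepsilon^{-1}\dot\lambda=\mathcal A(xx^*-X_\nu)-(u-u_\nu)-\nu(\lambda-\lambda^\circ)-\nu\kappa e+d_\lambda . \tag{A.4}$$

Next, use $H(\lambda^\circ)=H(\lambda_\nu)+\kappa I$, the second line of (5), $H\succeq-sI$, and $\operatorname{tr}X_\nu\le\tau$. These give

$$(\lambda-\lambda^\circ)^\top\mathcal A(xx^*-X_\nu)\le x^*Hx-\kappa\|x\|^2+\tau s+\kappa\tau .$$

In $\zeta^\top\dot z$, the terms $(u-u_\nu)^\top(\lambda-\lambda^\circ)$ cancel. With $\|e\|^2\le\tau$ and $\nu\le1$, we obtain

$$\varepsilon^{-1}\zeta^\top\dot z\le-\nu\|\zeta\|^2+x^*Hx+\tau s-\kappa\|x\|^2+\kappa\tau+\kappa\sqrt{2\tau}\,\|\zeta\|+\|\zeta\|\|d_\lambda\| . \tag{A.5}$$

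*Step 2: two cancellations.* We have

$$\tfrac12\mathcal D\|x\|^2\le-x^*Hx+\tfrac12\kappa\tau+\|x\|\|d_x\| ,$$

which cancels $x^*Hx$ in (A.5). The inequality of Lemma A.2, multiplied by $-\tau/2$, cancels $\tau s$. The term of $\mathcal DW$ containing $\dot\varepsilon$ is nonpositive, because the bracket in the definition of $W$ is nonnegative. Therefore

$$\begin{aligned}
\frac{\mathcal DW-E_g}\varepsilon\le{}&-\nu\|\zeta\|^2-\kappa\|x\|^2+\tfrac32\kappa\tau+\kappa\sqrt{2\tau}\,\|\zeta\|\\
&+\frac{\tau\delta s^2}{2\kappa}+\frac{\tau\eta\|x\|^2}\delta+\frac{\tau\|\dot H\|}\eta+E_d-\|d_\lambda\| .
\end{aligned}$$

*Step 3: the remaining terms.* Since $H(\lambda^\circ)\succeq0$, we have $s\le a\|\zeta\|$. By (A.4),

$$\|\dot H\|\le a^2\varepsilon\big(\|x\|^2+2\tau+2\|\zeta\|+\|d_\lambda\|\big).$$

The choices of $\delta$ and $\eta$ and the bound on $\varepsilon$ now give

$$\frac{\tau\delta s^2}{2\kappa}\le\frac\nu4\|\zeta\|^2,\qquad \frac{\tau\eta}\delta=\frac\kappa4,\qquad \frac{\tau\|\dot H\|}\eta\le\frac\kappa4\big(\|x\|^2+2\tau+2\|\zeta\|+\|d_\lambda\|\big).$$

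Because $\kappa\le\nu$, the terms linear in $\|\zeta\|$ satisfy

$$\kappa\big(\sqrt{2\tau}+\tfrac12\big)\|\zeta\|\le2\kappa\sqrt\tau\,\|\zeta\|\le\tfrac\nu4\|\zeta\|^2+4\kappa\tau .$$

Collecting these estimates,

$$\frac{\mathcal DW-E_g}\varepsilon\le-\frac\nu2\|\zeta\|^2-\frac\kappa2\|x\|^2+6\kappa\tau+E_d .$$

By (A.2) and $\nu\varepsilon\le\kappa$, we have $\nu W\le\frac\nu2\|\zeta\|^2+\frac\kappa2\|x\|^2+\kappa\tau$. This proves (A.3). ∎

*Proof of Theorem 4.1:* As $t\to\infty$, we have $\nu\to0$, $\kappa/\nu\to0$, and $\varepsilon/(\kappa^3\nu)=O(t^{-1/48})$. Thus (8) holds from some deterministic time $t_0$ on. By (A.2) and the moment bound above, $\mathbb E\,W(t_0)<\infty$. Here $E_d=0$, and

$$\|\zeta\|\|\dot z^\circ\|\le\frac{\varepsilon\nu}2W+\frac{\|\dot z^\circ\|^2}{\varepsilon\nu}.$$

For $t\ge t_0$, Proposition A.3 gives $\mathcal DW\le-\frac12\varepsilon\nu W+\beta$, where $\beta$ is the deterministic function

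$$\beta=7\varepsilon\kappa\tau+\frac{\|\dot z^\circ\|^2}{\varepsilon\nu}+\frac{\varepsilon\tau}2\Big(\frac{|\dot\eta|}\eta+\frac{|\dot\delta|}\delta\Big).$$

By Lemma A.1, $\|\dot z^\circ\|=O(t^{-1}\nu^{-1/2})$. The three terms of $\beta$ are therefore $O(t^{-13/12})$, $O(t^{-25/24})$, and $O(t^{-11/6})$, so $\beta$ is integrable. The nonnegative process

$$W(t)+\frac12\int_{t_0}^t\varepsilon\nu W\,dt'+\int_t^\infty\beta\,dt'$$

has nonpositive drift, and hence a finite limit almost surely. It follows that $\int_{t_0}^\infty\varepsilon\nu W\,dt<\infty$ and that $W$ converges. The product $\varepsilon\nu$ is of order $t^{-43/48}$ and is not integrable, so the limit of $W$ is zero. Thus $\|z(t)-z_{\nu(t)}\|\to0$ almost surely, and Lemma A.1(iii) completes the proof. ∎

*Proof of Theorem 4.5:* Here $E_d=E_g=0$, so (2) and (A.3) give

$$\mathbb E\,W(t)\le e^{-\varepsilon\nu t}W(0)+7\kappa\tau/\nu .$$

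Since $\|z^\circ-z_\nu\|^2\le\kappa^2\tau$, (A.2) implies $\Delta\le4W+2\kappa^2\tau$ and $W\le\Delta+2\kappa^2\tau$. Hence

$$\mathbb E\,\Delta(t)\le4e^{-\varepsilon\nu t}\Delta(0)+28\kappa\tau/\nu+10\kappa^2\tau ,$$

which gives the claim. ∎

*Proof of Theorem 4.6:* Call a quantity *moderate* if it is bounded by a universal polynomial in $K/\alpha$ that does not involve $h$. We may take $a=R=K$ and $\tau=4K^2$. Set

$$\nu=\frac{\alpha^2}{36K^2},\qquad w=\frac{\alpha^2}{32K^2},\qquad \kappa=\frac{\alpha w\nu}{32\tau},$$

and choose $\varepsilon$ by equality in (8). If $W(T)\le w$, then

$$\|u(T)-u_\nu\|\le\|\zeta(T)\|\le\frac{\alpha}{4K},$$

and (7) shows that $u(T)$ is an $\alpha$-solution. It remains to bound the probability that $W(T)\le w$ fails.

By (A.2) and Lemma A.1(i), $W(0)\le W_0$ for a moderate $W_0\ge1$ depending only on $(K,\alpha)$. Define the moderate numbers

$$T=\frac1{\varepsilon\nu}\log\frac{4W_0}{\alpha w},\qquad M=\frac4\alpha\big(W_0+8\kappa\tau\varepsilon T\big).$$

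For $h\in(0,1]$, let $\vartheta$ be the first time $t$ at which either $W(t)\ge M$, or $\|B(t)-B(t')\|\ge h^{1/4}$ for some $t'\in[\max\{0,t-h\},t]$.

Before $\vartheta$, (A.2) shows that the state is moderate, so the delayed dynamics has a solution up to that time. The held copies are past states and are moderate as well. The drifts of $x$ and $\lambda$ are polynomials of degree two in these quantities, with moderate coefficients, and so are also moderate. Consequently, each held copy differs from the current value by at most a moderate multiple of $h^{1/4}$.

The delayed dynamics is thus (6) with disturbances whose norms, before $\vartheta$, are at most a moderate multiple of $h^{1/4}$. The same bound holds for $E_d$, because $1/\delta$ is moderate. We can therefore choose $h$, with $1/h$ polynomial in $K/\alpha$, so that $E_d\le\kappa\tau$ before $\vartheta$ and

$$4K\Big(\frac Th+1\Big)\exp\Big(-\frac1{16K\sqrt h}\Big)\le\frac\alpha4 . \tag{A.6}$$

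Then $\mathcal DW\le\varepsilon(-\nu W+8\kappa\tau)$ before $\vartheta$. There are three ways to fail.

First, the condition on $B$ may be met by time $T$. In that case, on one of the intervals $[kh,(k+2)h]$ with $0\le k\le T/h$, one of the $2n$ real coordinates of $B$ moves by at least $h^{1/4}/(2\sqrt{2n})$ from its initial value. By the Gaussian maximal inequality and a union bound, the probability of this is at most the left side of (A.6).

Second, we may have $\vartheta\le T$ and $W(\vartheta)\ge M$. By the first bound in (2) and Markov's inequality, this has probability at most $\alpha/4$.

Third, we may have $\vartheta>T$ and $W(T)>w$. The second bound in (2) gives

$$\mathbb E\big[W(T)\mathbf 1_{\vartheta>T}\big]\le e^{-\varepsilon\nu T}W_0+\frac{8\kappa\tau}\nu=\frac{\alpha w}2,$$

so this has probability at most $\alpha/2$. The three probabilities sum to at most $\alpha$. ∎
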